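# Entropy-Transport distances for general entropies and their optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liero, Mielke and Savaré proved that the square root of the Logarithmic Entropy-Transport functional is a distance, obtained by projecting a Wasserstein distance on a cone. We extend this to every convex entropy for which some root of the functional can be a distance.

Suppose that the $p$-th root is a distance over a one-point space. For the quadratic cost, the $(p+1)$-th root is then a distance over every metric space. For an arbitrary cost, the $2p$-th root is a distance provided that the $p$-th root is one between unit Dirac masses. Neither exponent can be improved, for any $p>1$.

No smoothness, superlinearity or coercivity is assumed. We deduce explicit necessary and sufficient conditions for an Entropy-Transport functional to be a power of a distance.

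## 1. Introduction

This paper has two purposes. Part I represents symmetric Entropy-Transport problems on a cone, without growth assumptions. Part II determines when they generate a distance, and with which exponent.

**From the logarithmic entropy to general entropies.** Let $X$ be a Hausdorff space and $\mathcal M(X)$ its set of finite nonnegative Radon measures. Throughout the paper:

- $F:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $F(1)=0$ and $L:=\lim_{s\to\infty}F(s)/s$;
- $\mathsf c:X\times X\to[0,\infty]$ is lower semicontinuous, symmetric, and zero on the diagonal.

With the convention $0\cdot\infty=0$, the Entropy-Transport functional of [9] is
$$
\mathsf{ET}(\mu_1,\mu_2):=\inf_{\gamma\in\mathcal M(X\times X)}\ \sum_{i=1}^2\mathscr F(\gamma_i|\mu_i)+\int\mathsf c\,d\gamma . \tag{1.1}
$$
Here $\gamma_i=\sigma_i\mu_i+\gamma_i^\perp$ are the marginals of $\gamma$, and $\mathscr F(\gamma_i|\mu_i):=\int F(\sigma_i)\,d\mu_i+L\gamma_i^\perp(X)$. The standard examples are the entropies $U_m$ given by $U_m''(s)=s^{m-2}$ and $U_m(1)=U_m'(1)=0$.

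The main theorem of [9] (Theorem 7.20) concerns $F=U_1$ and $\mathsf c=-\log\cos^2(\mathsf d\wedge\pi/2)$, where $\mathsf d$ is a distance. It identifies $\sqrt{\mathsf{ET}}$ with the Hellinger-Kantorovich distance $\mathsf{HK}$, which was found independently in [2, 8]. The square root is also a distance for $F=U_1$ and $\mathsf c=\mathsf d^2$.

The closest later result is due to De Ponti [3]. For $\mathsf c=\mathsf d^2$ he proved that the marginal perspective cost of $U_m$ is a squared distance when $m>1$, and that it is not when $m<1$. The second range contains the reverse Kullback-Leibler entropy $U_0$ and the Hellinger entropy $U_{1/2}$. Total variation leads to the distances of Piccoli and Rossi [11]. The known examples are collected in [4, 14], and De Ponti and Mondino [4] develop a theory under the assumption that a power of $\mathsf{ET}$ is a distance.

**From one point to arbitrary spaces.** When $X$ is a single point, (1.1) reduces to
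$$
H_0(r,s):=\min_{\theta\ge0}\ rF(\theta/r)+sF(\theta/s),\qquad 0F(\theta/0):=L\theta . \tag{1.2}
$$
As we shall see, $\mathsf{ET}^{1/p}$, $p\ge1$, can be a distance over some space only if
$$
H_0^{1/p}\ \text{is a finite distance on }[0,\infty). \tag{$\mathrm R_p$}
$$
This will be our only assumption on $F$. The results are the following.

(i) If $(\mathrm R_p)$ holds and $\mathsf c=\mathsf d^2$, then **$\mathsf{ET}^{1/(p+1)}$ is a distance** (Theorem 4.1). The exponent is optimal for every $p\ge1$, already over $\mathbb R$ (Theorem 4.3).

(ii) If $(\mathrm R_p)$ holds and $\mathsf{ET}^{1/p}$ is a distance between unit Dirac masses, then **$\mathsf{ET}^{1/(2p)}$ is a distance**, whatever the cost (Theorem 4.2). The exponent is optimal for every $p>1$ (Theorem 4.4).

(iii) Like $\mathsf{HK}$, these distances are projections of Wasserstein distances on the cone. Over complete separable spaces they are complete and metrize weak convergence (Theorem 3.2).

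(iv) Some power of $\mathsf{ET}$ is a distance if and only if $F$ and $\mathsf c$ satisfy separate, explicit conditions (Theorem 5.1).

(v) For $\mathsf c=\mathsf d^2$, every $U_m$ generates a distance. When $1/2\le m<1$, the best exponent is exactly $(1-m)/(2-m)$ (Section 5.2).

The exponents in (i) and (ii) are the best ones valid for all entropies. Individual entropies can do better. For instance, $U_1$ and $U_{1/2}$ have the same function $H_0$, but their best exponents for the quadratic cost are $1/2$ and $1/3$.

**Plan of the paper.** Section 2 modifies the entropy near $0$ and proves a monotonicity property of the resulting cost. Section 3 reduces the metric problem to Dirac masses, by the method of [9] (see also [2, 12]). Section 4 contains the two main inequalities and their optimality. Section 5 gives the characterization and examples.

# Part I. Entropy-Transport problems on the cone

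## 2. Preliminaries

### 2.1 The reduced entropy

Set $\kappa:=\inf_{s\ge0}(F(s)+Ls)=H_0(1,0)$. If $\kappa=\infty$, then $F(0)=L=\infty$ and $\mathsf{ET}(\delta_x,0)=\infty$. We therefore assume $\kappa<\infty$ in Sections 2–4.

If $L=\infty$, put $\bar F:=F$. Otherwise choose a minimizer $s_*\in[0,1]$ of $F(s)+Ls$ and put
$$
\bar F(s):=F(s\vee s_*)+L(s_*-s)_+ .
$$
This replaces $F$ on $[0,s_*]$ by its supporting line $\kappa-Ls$. In both cases $\bar F\le F$ is an entropy with the same constants $L$ and $\kappa$, and $\bar F(0)=\kappa$. The dual operation is a truncation of the potentials, which appears for Wasserstein-1 models in [13].

**Lemma 2.1 (Reduction).** *The entropies $F$ and $\bar F$ define the same functional $\mathsf{ET}$.*

*Proof.* Let $L<\infty$. One inequality follows from $\bar F\le F$. For the other, given $\gamma$, put $\eta_i:=(s_*-\sigma_i)_+\mu_i$ and
$$\gamma':=\gamma+(\mathrm{id},\mathrm{id})_\sharp(\eta_1+\eta_2).$$
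The transport cost is unchanged. Adding a measure $\eta$ to the first argument of $\mathscr F$ increases it by at most $L\eta(X)$. Hence
$$
\sum_i\mathscr F(\gamma_i'|\mu_i)\le\sum_i\big(\mathscr F(\gamma_i+\eta_i|\mu_i)+L\eta_i(X)\big)=\sum_i\bar{\mathscr F}(\gamma_i|\mu_i).\qquad\square
$$

### 2.2 The marginal perspective function

Let $P(\theta,r):=r\bar F(\theta/r)$, with $P(\theta,0):=L\theta$. This function is sublinear and lower semicontinuous on $[0,\infty)^2$. For $c\in[0,\infty]$ define
$$
H_c(r,s):=\min_{\theta\ge0}\ P(\theta,r)+P(\theta,s)+c\theta,\qquad K_c:=H_c-H_0,\qquad h(c):=H_c(1,1). \tag{2.1}
$$
The minimum is attained in $[0,r\vee s]$. By Lemma 2.1 on a one-point space, $H_0$ agrees with (1.2). Without the reduction, $H_c(r,0)$ could depend on $c$, and we would not obtain a function on the cone.

**Lemma 2.2 (Properties of $H_c$).**

a) *$H_c$ is symmetric and sublinear, $H_c(r,0)=\kappa r$, and $H_0(r,r)=0$. In particular,*
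$$
H_c(r,s)\le\kappa(r+s),\qquad H_c(r,t)\le H_c(r,s)+\kappa(t-s)\quad\text{for }s\le t, \tag{2.2}
$$
*and $H_0(r,s')\le H_0(r,s)$ whenever $s'$ lies between $r$ and $s$.*

b) *For $r>0$, the map $s\mapsto H_c(r,s)/(r+s)$ is nonincreasing on $[0,r]$. In particular,*
$$
(r+s)\,h(c)\le 2H_c(r,s). \tag{2.3}
$$

c) *For $c\le c'$, the function $H_{c'}-H_c$ is nondecreasing in each variable. In particular,*
$$
(r\wedge s)\big(h(c')-h(c)\big)\le H_{c'}(r,s)-H_c(r,s)\le(r\vee s)\big(h(c')-h(c)\big). \tag{2.4}
$$

d) *$h$ is nondecreasing and continuous on $[0,\infty]$, and $h(c)\le c\wedge2\kappa$. If $\kappa>0$ and $c>0$, then $h(c)>0$.*

*Proof.* Part a) follows from the sublinearity of $P$ and from $\bar F(0)=\kappa=\inf_s(\bar F(s)+Ls)$. Part b) holds because $z\mapsto H_c(1-z,z)$ is convex and symmetric about $1/2$.

For c) we use the standard exchange argument for submodular functions [15]. Let $r<r'$, and let $\theta,\theta'$ be optimal for $H_c(r,s)$ and $H_{c'}(r',s)$. We must show
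$$
H_{c'}(r,s)+H_c(r',s)\le H_c(r,s)+H_{c'}(r',s).
$$
If $\theta\le\theta'$, test the two terms on the left with $\theta$ and $\theta'$, and use $c'\theta+c\theta'\le c\theta+c'\theta'$. If $\theta>\theta'$, test them with $\theta'$ and $\theta$. It then remains to check
$$
P(\theta',r)+P(\theta,r')\le P(\theta,r)+P(\theta',r').
$$
The two vectors on the right are linearly independent. The two on the left are nonnegative combinations of them and have the same sum. The inequality thus follows from sublinearity. Comparing $(r,s)$ with $(r\wedge s,r\wedge s)$ and $(r\vee s,r\vee s)$ gives (2.4).

For d), note that $h(c)=\min_{[0,1]}(2\bar F(\theta)+c\theta)$ is concave, nondecreasing and at most $c\wedge2\kappa$. As $c\to\infty$ the minimizers tend to $0$, so $h(c)\to2\kappa=h(\infty)$. Finally, $h(c)=0$ with $c>0$ forces $\theta=0$ and $\kappa=0$. $\square$

## 3. The homogeneous formulation

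### 3.1 A representation without coercivity

Let $Y:=X\times[0,\infty)$. The cone $\mathfrak C$ is obtained from $Y$ by collapsing $X\times\{0\}$ to a point. By Lemma 2.2 a),
$$H(x_1,r_1;x_2,r_2):=H_{\mathsf c(x_1,x_2)}(r_1,r_2)$$
is well defined on $\mathfrak C\times\mathfrak C$. Let $\mathcal H(\mu_1,\mu_2)$ be the set of plans $\alpha\in\mathcal M(Y\times Y)$ with homogeneous marginals $(x_i)_\sharp(r_i\alpha)=\mu_i$.

In the coercive case, the analogue of the next formula is proved by duality in [9, Theorem 5.8]. A direct argument works in general.

**Theorem 3.1 (Homogeneous formulation).** *For all $\mu_1,\mu_2\in\mathcal M(X)$,*
$$
\mathsf{ET}(\mu_1,\mu_2)=\inf_{\alpha\in\mathcal H(\mu_1,\mu_2)}\int H\,d\alpha. \tag{3.1}
$$
*Moreover, $\mathsf{ET}(r\delta_x,s\delta_y)=H_{\mathsf c(x,y)}(r,s)$.*

*Proof.* By Lemma 2.1 we may assume $F=\bar F$. Given $\gamma$, write $\mu_i=\varrho_i\gamma_i+\mu_i^\perp$, so that
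$$\mathscr F(\gamma_i|\mu_i)=\int P(1,\varrho_i)\,d\gamma_i+\kappa\mu_i^\perp(X).$$
The plan
$$
\alpha:=(x_1,\varrho_1(x_1);x_2,\varrho_2(x_2))_\sharp\gamma+(x,1;x,0)_\sharp\mu_1^\perp+(x,0;x,1)_\sharp\mu_2^\perp
$$
is Radon by Lusin's theorem and belongs to $\mathcal H(\mu_1,\mu_2)$. Taking $\theta=1$ in (2.1) shows that $\int H\,d\alpha$ is at most the value of $\gamma$ in (1.1).

Conversely, fix $\alpha\in\mathcal H(\mu_1,\mu_2)$ and $\varepsilon>0$. The function minimized in (2.1) is continuous on its domain, which is an interval containing $0$. Its infimum can therefore be taken over the rational multiples of $r\vee s$ in $[0,r\vee s]$. Hence $H$ is Borel, and there is a Borel choice $\theta\le r_1\vee r_2$ of $\varepsilon$-minimizers. Put $\gamma:=(x_1,x_2)_\sharp(\theta\alpha)$.

By [9, Theorem 2.7], $\mathscr F(\gamma_i|\mu_i)$ is the supremum of $\int\phi\,d\gamma_i+\int\psi\,d\mu_i$ over bounded Borel pairs with $s\phi+\psi\le F(s)$ for all $s>0$. For each such pair,
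$$
\int\phi\,d\gamma_i+\int\psi\,d\mu_i=\int\big(\theta\phi(x_i)+r_i\psi(x_i)\big)\,d\alpha\le\int P(\theta,r_i)\,d\alpha .
$$
Thus $\mathsf{ET}(\mu_1,\mu_2)\le\int(H+\varepsilon)\,d\alpha$, which proves (3.1).

If $\alpha\in\mathcal H(r\delta_x,s\delta_y)$, then $H=H_{\mathsf c(x,y)}(r_1,r_2)$ holds $\alpha$-a.e., because $H_c$ does not depend on $c$ when $r_1r_2=0$. Jensen's inequality gives $\int H\,d\alpha\ge H_{\mathsf c(x,y)}(r,s)$, and a Dirac plan gives equality. $\square$

For the logarithmic problem, $H=r_1+r_2-2\sqrt{r_1r_2}\cos(\mathsf d\wedge\pi/2)$. In that case (3.1) is the identity $\mathsf{ET}=\mathsf{HK}^2$, with $\mathsf{HK}$ written as in [9, Lemma 7.19].

### 3.2 Gluing and topological properties

We use two known facts.

- Two Radon plans on products of Hausdorff spaces with a common marginal can be glued along it [1, Lemma 2.2].
- For a lower semicontinuous distance $\mathsf g$ on $X$, $\mathsf{HK}_{\mathsf g}$ is a distance. If $(X,\mathsf g)$ is separable and $\mathsf g$ induces the topology, then $\mathsf{HK}_{\mathsf g}$ metrizes weak convergence, and it is complete when $\mathsf g$ is [9, Corollary 7.14, Theorems 7.15 and 7.17].

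**Theorem 3.2 (From the cone to measures).** *Let $q\ge1$. Then $\mathsf{ET}^{1/q}$ is a distance on $\mathcal M(X)$ if and only if $H^{1/q}$ is a distance on $\mathfrak C$. In that case:*

a) *$\mathsf{ET}^{1/q}(\mu_1,\mu_2)$ is the infimum of the $L^q$-Wasserstein distances, induced by $H^{1/q}$, between probability measures with homogeneous marginals $\mu_1$ and $\mu_2$.*

b) *With $\mathsf g:=h(\mathsf c)^{1/q}$, $M:=\mu_1(X)+\mu_2(X)$ and $C=C(\kappa,q)$,*
$$
\mathsf{ET}\le CM^{1/2}\,\mathsf{HK}_{\mathsf g},\qquad \mathsf{HK}_{\mathsf g}^2\le CM^{1-1/q}\,\mathsf{ET}^{1/q}. \tag{3.2}
$$

c) *If $(X,\mathsf g)$ is separable and $\mathsf g$ induces the topology of $X$, then $\mathsf{ET}^{1/q}$ metrizes weak convergence, and it is complete when $\mathsf g$ is.*

*Proof.* Necessity follows from Theorem 3.1. Assume that $H^{1/q}$ is a distance.

Multiplying a plan by a positive integrable function $\vartheta$, and dividing both masses by $\vartheta$, preserves its cost and its homogeneous marginals. Constant dilations give a).

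Let $\alpha^{12}\in\mathcal H(\mu_1,\mu_2)$ and $\alpha^{23}\in\mathcal H(\mu_2,\mu_3)$. Denote their restrictions to $\{r_2=0\}$ by $\alpha_0^{12}$ and $\alpha_0^{23}$. Dilate the remaining parts by $\vartheta=r_2$. Both then have $y_2$-marginal $\mu_2\otimes\delta_1$, so they can be glued. To the glued measure add
$$(y_1,y_2,y_2)_\sharp\alpha_0^{12}+(y_2,y_2,y_3)_\sharp\alpha_0^{23}.$$
The resulting measure on $Y^3$ has homogeneous marginals $\mu_1,\mu_2,\mu_3$ and the same two consecutive costs as before. Minkowski's inequality and (3.1) give the triangle inequality.

By Lemma 2.2 d), $\mathsf g$ is a bounded lower semicontinuous distance. Put $\Delta:=|r_1-r_2|+(r_1\wedge r_2)\mathsf g$. By (2.2), (2.4) and the triangle inequality through the vertex,
$$
\kappa|r_1^{1/q}-r_2^{1/q}|^q+(r_1\wedge r_2)\mathsf g^q\le H\le\kappa|r_1-r_2|+(r_1\wedge r_2)\mathsf g^q .
$$
Hence $H\le C\Delta$ and $\Delta\le C(r_1+r_2)^{1-1/q}H^{1/q}$. The cost $r_1+r_2-2\sqrt{r_1r_2}\cos(\mathsf g\wedge\pi/2)$ satisfies these last two bounds with $q=2$. Integration and Hölder's inequality give (3.2).

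In particular, $\mathsf{ET}$ separates measures. Part c) follows from (3.2), since masses are bounded on bounded sets for either distance. $\square$

# Part II. Entropy-Transport distances

## 4. The triangle inequality and the optimal exponents

Under $(\mathrm R_p)$ we have $0<\kappa<\infty$. In the next two proofs we divide $F$ and $\mathsf c$ by $\kappa$, so that $\kappa=1$. We consider three points $(x_1,r),(x_2,s),(x_3,t)$ of the cone and write $c_{ij}:=\mathsf c(x_i,x_j)$. In both theorems $H$ separates the points of $\mathfrak C$, by (2.4) and Lemma 2.2 d). By Theorem 3.2, only the triangle inequality on $\mathfrak C$ has to be proved.

### 4.1 The quadratic cost and other powers of a distance

We shall use the elementary identity
$$
(u^{1/q}+v^{1/q})^q=\inf\{\lambda^{1-q}u+\varepsilon^{1-q}v:\ \lambda,\varepsilon>0,\ \lambda+\varepsilon=1\},\qquad q\ge1. \tag{4.1}
$$

**Theorem 4.1 (Power costs).** *Assume $(\mathrm R_p)$, and let $\mathsf c=\mathsf d^k$ for a lower semicontinuous extended distance $\mathsf d$. Then $\mathsf{ET}^{1/q}$ is a distance on $\mathcal M(X)$, where*
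$$
q=p+1\quad\text{if }0<k\le2,\qquad\qquad q=p+k-1\quad\text{if }k\ge2 .
$$

Here the distance $\mathsf g$ of Theorem 3.2 is uniformly equivalent to $\mathsf d$, by Lemma 2.2 d).

*Proof.* We claim that, whenever $\sqrt{c_{13}}\le\sqrt{c_{12}}+\sqrt{c_{23}}$ and $\lambda,\varepsilon>0$ have sum $1$,
$$
H_{c_{13}}(r,t)\le\lambda^{-p}H_{c_{12}}(r,s)+\varepsilon^{-p}H_{c_{23}}(s,t). \tag{4.2}
$$
For $s=0$ this follows from (2.2). By homogeneity and symmetry we may assume $s=1$ and $\varepsilon\le1/2$. Write
$$
c:=c_{13},\qquad A:=\lambda^{-p}H_0(r,1),\qquad B:=\varepsilon^{-p}H_0(1,t),\qquad R:=\varepsilon^{1-p},\qquad T:=\lambda^{1-p}.
$$

**Step 1: truncation of the last mass.** Put $t':=t\wedge T$. Since $T\ge1$, the point $t'$ lies between $1$ and $t$, so $H_0(1,t')\le\varepsilon^pB$. Apply $(\mathrm R_p)$ and (4.1) to the triples $(r,1,0)$, $(0,1,t)$ and $(r,1,t')$. We obtain
$$
r\le\lambda A+R,\qquad t\le T+\varepsilon B,\qquad H_0(r,t')\le\lambda A+\varepsilon B. \tag{4.3}
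$$
Set $V:=H_c(r,t')-\lambda A-\varepsilon B$. Then $V\le K_c(r,t')$. Since $t-t'\le\varepsilon B$ and $2\varepsilon\le1$, (2.2) gives
$$
H_c(r,t)\le V+\lambda A+B. \tag{4.4}
$$

**Step 2: three affine bounds.** Let $\theta_1,\theta_2$ be optimal for $H_{c_{12}}(r,1)$ and $H_{c_{23}}(1,t)$. Define $E_1,E_2\ge0$ by
$$
K_{c_{12}}(r,1)=E_1+\theta_1c_{12},\qquad K_{c_{23}}(1,t)=E_2+\theta_2c_{23},
$$
and let $E:=\lambda^{-p}E_1+\varepsilon^{-p}E_2$. Using $\theta_1,\theta_2$ as competitors, we get
$$K_c(r,1)\le E_1+\theta_1c,\qquad K_c(1,t)\le E_2+\theta_2c.$$
By Lemma 2.2 c) and homogeneity, $K_c(r,t')$ is at most $TK_c(r,1)$, and also at most $(r\vee1)K_c(1,t)$. This proves the first two of the bounds
$$
V\le E+T\theta_1c, \tag{4.5}
$$
$$
V\le E+(r\vee1)\theta_2c\qquad\text{if }r\le\varepsilon^{-p}, \tag{4.6}
$$
$$
V\le E+R-1+\theta_2c. \tag{4.7}
$$
For $r\le1$, (4.7) follows from (4.6). For $r>1$, it follows from (4.3) and
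$$
H_c(r,t')\le r-1+H_c(1,t')\le r-1+\varepsilon B+K_c(1,t).
$$

**Step 3: choice of the transported mass.** Consider the weighted harmonic mean
$$
\Theta:=\Big(\frac{\lambda}{T\theta_1}+\frac{\varepsilon}{R\theta_2}\Big)^{-1}=\Big(\frac{\lambda^p}{\theta_1}+\frac{\varepsilon^p}{\theta_2}\Big)^{-1},
$$
with $\Theta:=0$ if $\theta_1\theta_2=0$. The Cauchy-Schwarz inequality gives
$$\Theta c\le\lambda^{-p}\theta_1c_{12}+\varepsilon^{-p}\theta_2c_{23}.$$
The right-hand side of (4.2) is therefore at least $A+B+E+\Theta c$. By (4.4), it suffices to prove
$$
V\le\varepsilon A+E+\Theta c. \tag{4.8}
$$

If $T\theta_1\le R\theta_2$, then $\Theta\ge T\theta_1$ and (4.5) applies. Assume from now on that $T\theta_1>R\theta_2$, so that $\Theta\ge R\theta_2\ge\theta_2$.

If $r\ge\varepsilon^{-p}=R/\varepsilon$, then (4.3) gives $\varepsilon A\ge R$, and (4.7) applies. If $r<\varepsilon^{-p}$ and either $r\le R$ or $\theta_2=0$, then (4.6) applies.

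In the remaining case, $R<r<\varepsilon^{-p}$ and $\theta_2>0$. Put $N:=r\wedge(T\theta_1/\theta_2)$, so that $N>R$. By (4.5) and (4.6),
$$
V\le E+N\theta_2c. \tag{4.9}
$$
Moreover $\Theta\ge N'\theta_2$, where $N':=NR/(\lambda R+\varepsilon N)\in[R,N]$. Define $w\in[0,1]$ by $(1-w)N+w=N'$. Then
$$
w(N-1)=N-N'=\frac{\varepsilon N(N-R)}{\lambda R+\varepsilon N}\le\frac{\varepsilon N(N-R)}R .
$$
Since $N(R-1)\le R(N-1)$, it follows that
$$
w(R-1)\le\varepsilon(N-R)\le\varepsilon(r-R)\le\varepsilon A .
$$
Averaging (4.9) and (4.7) with weights $1-w$ and $w$ gives (4.8). This proves (4.2).

**Step 4: conclusion.** If $k\le2$, then $\sqrt{\mathsf c}$ satisfies the triangle inequality, and the theorem follows from (4.2) and (4.1). If $k>2$, then (4.1) with exponent $k/2$ gives
$$
\sqrt{c_{13}}\le\sqrt{\lambda^{2-k}c_{12}}+\sqrt{\varepsilon^{2-k}c_{23}} .
$$
Apply (4.2) to these enlarged costs and use $H_{nc}\le nH_c$ for real $n\ge1$. The weights become $\lambda^{2-k-p}$ and $\varepsilon^{2-k-p}$, and (4.1) concludes the proof. $\square$

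### 4.2 Arbitrary costs

Theorem 4.1 does not cover costs such as $-\log\cos^2(\mathsf d\wedge\pi/2)$. The two assumptions of the next result are both necessary for $\mathsf{ET}^{1/p}$ to be a distance, since $\mathsf{ET}(\delta_x,\delta_y)=h(\mathsf c(x,y))$.

**Theorem 4.2 (General costs).** *Assume $(\mathrm R_p)$, and assume that $h(\mathsf c)^{1/p}$ is a distance on $X$. Then $\mathsf{ET}^{1/(2p)}$ is a distance on $\mathcal M(X)$.*

*Proof.* Put
$$a:=1/p,\qquad D_c:=H_c^a,\qquad g_{ij}:=h(c_{ij})^a\le2^a,\qquad (\rho,\sigma,\tau):=(r^a,s^a,t^a).$$
Let $\|\cdot\|$ be the $\ell^p$ norm on $\mathbb R^2$, so that $D_c=\|(D_0,K_c^a)\|$. By $(\mathrm R_p)$ we have $|\sigma-\tau|\le D_0(s,t)$, and similarly for the other pairs.

**Step 1: changing one mass.** We claim that
$$
D_c(r,t)\le D_c(r,s)+
\begin{cases}D_0(s,t)&\text{if }t\le r\vee s,\\ 3^aD_0(s,t)&\text{if }r\le s\le t,\ s>0.\end{cases} \tag{4.10}
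$$
If $t\le s$, use $K_c(r,t)\le K_c(r,s)$ and Minkowski's inequality.

If $s<t\le r$, put $w:=D_c(r,s)/\|(\rho,\sigma)\|\le1$. Lemma 2.2 b) gives
$$D_c(r,t)\le w\|(\rho,\tau)\|\le D_c(r,s)+\tau-\sigma.$$

If $r\le s\le t$, then $K_c(r,t)\le(t/s)K_c(r,s)$ and $K_c(r,s)\le2s$. Hence $K_c(r,t)^a\le K_c(r,s)^a+2^a(\tau-\sigma)$. Minkowski's inequality applies again, with $\|(1,2^a)\|=3^a$.

**Step 2: normalization.** Let $D_{ij}$ be the values of $H^a$ between the three points, which we may take distinct. By symmetry and homogeneity, assume $D_{12}=1$ and $D_{23}=\xi^2$ with $0<\xi\le1$. We must show $D_{13}\le(1+\xi)^2$. Set $\nu:=\sigma\wedge\tau$, $N:=\|(\sigma,\tau)\|$ and
$$
u_1:=D_0(r,s),\qquad v_1:=(\rho\wedge\sigma)g_{12},\qquad u_2:=D_0(s,t),\qquad v_2:=\nu g_{23}.
$$
By (2.4) and (2.3),
$$
\|(u_1,v_1)\|\le1,\qquad\|(u_2,v_2)\|\le\xi^2,\qquad Ng_{23}\le2^a\xi^2. \tag{4.11}
$$
By (2.2), $D_{13}\le\|(\rho,\tau)\|\le1+N$. Also $N\le2^a\nu+\xi^2$. We may therefore assume
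$$
N>2\xi+\xi^2,\qquad\text{and hence}\qquad\nu>2^{1-a}\xi. \tag{4.12}
$$

**Step 3: changing one position.** Put $m:=r\vee s$ and $z:=(m/2)^ag_{23}$. The function $\varphi(u):=(1+u)^p-1$ is convex and superadditive on $[0,\infty)$. By (2.3), $w:=(m/2)^ag_{12}\le1$. Therefore
$$
m\big(h(c_{13})-h(c_{12})\big)\le2\big((w+z)^p-w^p\big)\le2\varphi(z).
$$
By (2.4), or by monotonicity if $c_{13}\le c_{12}$,
$$
H_{c_{13}}(r,n)\le H_{c_{12}}(r,n)+2\varphi(z)\qquad\text{for }0\le n\le m. \tag{4.13}
$$

**Step 4: the cases $r\le s$ and $s<r<t$.** Here we prove the stronger bound $D_{13}\le1+3\xi^2$.

If $r\le s$, then (4.13) gives $D_{c_{13}}(r,s)\le1+2z=1+2^{1-a}\sigma g_{23}$. For $t\le s$, (4.10) and (4.11) yield $D_{13}\le1+2\xi^2+u_2\le1+3\xi^2$. For $t>s$, (4.10) and Hölder's inequality yield
$$
D_{13}\le1+3^au_2+2^{1-a}v_2\le1+3^{1-a}(3u_2^p+v_2^p)^a\le1+3\xi^2 .
$$

If $s<r<t$, then $D_0(r,t)\le u_2$ and $\tau g_{13}\le\sigma g_{13}+2^au_2\le v_1+v_2+2^au_2$. By (2.4),
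$$
D_{13}\le D_0(r,t)+\tau g_{13}\le1+(u_2+v_2)+2^au_2\le1+(2^{1-a}+2^a)\xi^2\le1+3\xi^2 .
$$

**Step 5: the case $r\ge s\vee t$.** Suppose first that $\xi\le3/5$. Since $\rho\le1+N$, (4.11) and (4.12) give
$$
z\le\frac{(1+N)\xi^2}N\le\xi\Big(\xi+\frac1{2+\xi}\Big)\le\xi .
$$
By (4.13) and (4.10),
$$D_{13}^p\le1+\varphi(\xi^2)+2\varphi(\xi)\le(1+2\xi+\xi^2)^p,$$
as required.

Suppose now that $\xi>3/5$. From $\rho\le\sigma+u_1\le\nu+u_2+u_1$ we obtain
$$
\rho g_{13}\le v_1+v_2+e,\qquad e:=u_1g_{12}+u_2g_{23}+u_1g_{23}.
$$
By (2.4), $D_{13}\le\|(u_1+u_2,\rho g_{13})\|\le1+\xi^2+e$. By (4.11), $u_1v_1\le4^{-a}$ and $u_2v_2\le4^{-a}\xi^4$. Using (4.12), we conclude that
$$
\frac e\xi\le\frac{4^{-a}(1+\xi^4)}{\nu\xi}+\frac{2^a\xi}N
\le2^{-a}\,\frac{\xi^{-2}+\xi^2}2+\frac{2^a}{2+\xi}
\le\frac85\,2^{-a}+\frac25\,2^a\le2 .
$$
The last inequality holds at $a=0$ and $a=1$, and hence on $[0,1]$ by convexity. $\square$

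### 4.3 Optimality

**Theorem 4.3 (Optimality of $p+1$).** *Let $p>1$ and $a:=1/p$. Let $F(s)=|s^a-1|^p$ or $F=U_{1-a}$, and take $X=\mathbb R$ and $\mathsf c=|x-y|^k$ with $k>0$. If $b>0$ and $\mathsf{ET}^b$ satisfies the triangle inequality, then $b\le1/(p+1)$.*

The first entropy satisfies $(\mathrm R_p)$, since $H_0(r,s)=2^{1-p}|r^a-s^a|^p$. Thus Theorem 4.1 is optimal for $p>1$ and $k\le2$. For $p=1$ and $k\ge2$, it is optimal because $F(s)=|s-1|$ gives $\mathsf{ET}(\delta_x,\delta_y)=|x-y|^k\wedge2$.

*Proof.* Both entropies have $L<\infty$ and $F'(0+)=-\infty$, so $s_*>0$. Both satisfy
$$F(z)=Lz-(C_0+o(1))z^{1-a}\quad\text{as }z\to\infty,\qquad C_0>0.$$
Write $s=\sigma^p$. For some $\eta>0$ and all small $\sigma$,
$$
H_0(1,s)\le F(s_*)+sF(s_*/s)\le\kappa-2\eta\sigma .
$$
For a suitable $C$ and all $z\ge0$, we have $\bar F(z)\ge\kappa-Lz$ and $\bar F(z)\ge Lz-Cz^{1-a}$. Therefore
$$
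H_c(1,s)\ge\kappa+\inf_{\theta\ge0}\big(c\theta-C\sigma\theta^{1-a}\big)=\kappa-C'c^{1-p}\sigma^p .
$$
Fix $M$ with $C'M^{1-p}\le\eta$, and choose $x$ with $|x|^k=M\sigma$. The triangle inequality for $\delta_0$, $s\delta_0$, $s\delta_x$ implies
$$
(\kappa-\eta\sigma)^b\le(\kappa-2\eta\sigma)^b+(M\sigma^{p+1})^b .
$$
Letting $\sigma\downarrow0$ gives $b(p+1)\le1$. $\square$

**Theorem 4.4 (Optimality of $2p$).** *Let $p>1$, $p':=p/(p-1)$ and $X=[0,1]$. Take $\mathsf c=\ell(|x-y|)$, where*
$$
\ell(d)=\frac{d^p}{(1-d^{p'})^{p-1}},\quad \ell(1)=\infty,\qquad\text{and}\qquad
F(s)=\begin{cases}\frac12(1-s^{1/p})^p&s\le1,\\ \infty&s>1.\end{cases}
$$
*The assumptions of Theorem 4.2 hold, and $\mathsf{ET}^b$ is not a distance for any $b>1/(2p)$.*

*Proof.* We have $H_0(r,s)=\frac12|r^{1/p}-s^{1/p}|^p$. Hölder's inequality gives
$$
h(c)=\min_{0\le z\le1}\big((1-z)^p+cz^p\big)=(1+c^{1-p'})^{1-p},
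$$
so $h(\ell(d))=d^p$. This verifies the assumptions.

For small $\varepsilon>0$, put $\sigma:=4^{-1/(p-1)}\varepsilon$ and $s:=\sigma^p$. Then
$$
\mathsf{ET}(\delta_0,s\delta_1)=\tfrac12(1+s)\ge\tfrac12,\qquad \mathsf{ET}(s\delta_{1-\varepsilon},s\delta_1)=s\varepsilon^p\le\varepsilon^{2p}.
$$
Take $\theta=s$ in (2.1) and use $\ell(1-\varepsilon)\le\varepsilon^{1-p}$. This gives
$$
\mathsf{ET}(\delta_0,s\delta_{1-\varepsilon})\le\tfrac12(1-\sigma)+\varepsilon^{1-p}\sigma^p=\tfrac12-\tfrac\sigma4 .
$$
As $\varepsilon\downarrow0$, the triangle inequality for $\mathsf{ET}^b$ forces $2pb\le1$. $\square$

## 5. The entropies that generate a distance

### 5.1 Necessary and sufficient conditions

Let $F^*(u):=\sup_{s\ge0}(us-F(s))$ and $\omega(\varepsilon):=F(1-\varepsilon)\wedge F(1+\varepsilon)$. Consider the following conditions.

**F.1** $F$ vanishes only at $1$, and at least one of $F(0)$ and $L$ is finite.

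**F.2** $\displaystyle\limsup_{\varepsilon\downarrow0}\ \omega(2\varepsilon)/\omega(\varepsilon)<\infty$.

**F.3** $\displaystyle\sup_{0<u<L}F^*(u)\big(\kappa+F^*(-u)\big)^n<\infty$ for some $n>0$.

Kafka, Österreicher and Vincze [7] observed that the behavior of a symmetric divergence at $0$ and at $1$ restricts its metric powers. The monotonicity criterion in Step 1 below is also theirs.

**Theorem 5.1 (Characterization).** *Condition $(\mathrm R_p)$ holds for some $p$ if and only if F.1–F.3 hold. Some positive power of $\mathsf{ET}$ is a finite distance on $\mathcal M(X)$ if and only if F.1–F.3 hold and some positive power of $h(\mathsf c)$ is a distance on $X$.*

*Proof.* The second assertion follows from the first and Theorems 3.1 and 4.2, since lowering an exponent preserves the triangle inequality.

For the first, note that the finiteness condition in F.1 means $\kappa<\infty$, which we may assume. The function $f(s):=H_0(1,s)$ is convex and nonincreasing on $[0,1]$, with $f(0)=\kappa$ and $f(1)=0$.

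**Step 1: a criterion on $f$.** We show that $(\mathrm R_p)$ holds for some $p$ if and only if $f>0$ on $[0,1)$ and, for some $C$ and some $b\in(0,1]$,
$$
f(1-2\varepsilon)\le Cf(1-\varepsilon)\ \text{ for small }\varepsilon,\qquad \kappa-f(s)\le Cs^b\ \text{ on }[0,1]. \tag{5.1}
$$
Assume $(\mathrm R_p)$. For $\varepsilon\le1/3$, the triangle inequality and homogeneity give
$$f(1-2\varepsilon)\le f((1-\varepsilon)^3)\le3^pf(1-\varepsilon).$$
They also give $f(s)\ge\kappa(1-s^{1/p})^p\ge\kappa(1-ps^{1/p})$.

Conversely, assume $f>0$ on $[0,1)$ and (5.1). Convexity gives $-f'(s)\le Cf(s)/(1-s)$ near $1$, and $-f'(s)\le Cs^{b-1}$ near $0$. Hence there is $\Lambda>0$ such that
$$
-\frac{f'(s)}{f(s)}\le\frac{\Lambda s^{b/2-1}}{\log(1/s)}\qquad\text{a.e. on }(0,1).
$$
Choose $a:=(b/2)\wedge\Lambda^{-1}$. Since $1-s^a\le a\log(1/s)$, the right-hand side is at most $s^{a-1}/(1-s^a)$. Thus $\psi(s):=f(s)^a/(1-s^a)$ is nondecreasing on $[0,1)$. For $0\le t<s<1$,
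$$
f(t)^a=\psi(t)(1-s^a)+\psi(t)s^a\big(1-(t/s)^a\big)\le f(s)^a+\big(sf(t/s)\big)^a .
$$
This is the triangle inequality for $H_0^a$ when the middle mass lies between the other two. The other cases follow from Lemma 2.2 a).

**Step 2: the behavior at $1$.** For $\varepsilon\le1/2$,
$$
\tfrac12\,\omega(\varepsilon/2)\le f(1-\varepsilon)\le\omega(2\varepsilon).
$$
For the upper bound, take $\theta=1-\varepsilon$ and $\theta=1$ in (1.2). For the lower bound, note that either $\theta\le1-\varepsilon/2$ or $\theta/(1-\varepsilon)\ge1+\varepsilon/2$. Thus $f>0$ on $[0,1)$ is equivalent to F.1. Given F.1, the first condition in (5.1) is equivalent to F.2.

**Step 3: the behavior at $0$.** Assume F.1, so that $L>0$ and $\kappa>0$. On $[0,L)$, the function $\eta(u):=\kappa+F^*(-u)$ is continuous and nonincreasing, with $\eta(0)=\kappa$ and limit $0$ at $L$. The function $F^*$ is nonnegative and nondecreasing there.

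The domain of $F$ contains $[0,1]$ or $[1,\infty)$. Fenchel duality therefore gives
$$f(s)=\sup_u\big(-F^*(-u)-sF^*(u)\big)\qquad\text{for }0<s\le1.$$
Negative $u$ can be discarded because $F^*(v)\ge v$ for all $v$. Also $F^*=\infty$ beyond $L$, and the endpoint $L$ can be approximated from the left. Hence
$$
\kappa-f(s)=\inf_{0\le u<L}\big(\eta(u)+sF^*(u)\big). \tag{5.2}
$$
If F.3 holds, choose $u$ with $\eta(u)=\kappa s^{1/(n+1)}$. This gives the second condition in (5.1), with $b=1/(n+1)$.

Conversely, assume that condition, with $C\ge\kappa$. By monotonicity, (5.2) is at least $\eta(u)\wedge sF^*(u)$ for every $u$. If $\eta(u)>0$, choose $s$ with $Cs^b=\eta(u)/2$. Then $sF^*(u)\le C$, which is F.3 with $n=1/b$. $\square$

### 5.2 Examples

**E.1 Power-like entropies.** By [3, Theorem 2 and Remark 1], which builds on [10] (see also [5]), $U_m$ satisfies $(\mathrm R_2)$ for $m\le1/2$, and $(\mathrm R_{1/(1-m)})$ for $1/2\le m<1$. Let $\mathsf c=\mathsf d^2$. Theorems 4.1 and 4.3 give the first two rows of the following table.

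| Entropy | Distance over every metric space | Best exponent over $\mathbb R$? |
|---|---|---|
| $U_m$, $m<1/2$ | $\mathsf{ET}^{1/3}$ | not determined here |
| $U_m$, $1/2\le m<1$ | $\mathsf{ET}^{(1-m)/(2-m)}$ | yes |
| $U_m$, $m\ge1$ | $\mathsf{ET}^{1/2}$, by [9, 3] | yes, by unit Dirac masses |

In particular, the transport version of the Jensen-Shannon divergence proposed in [9], which corresponds to $m=0$, is the cube of a distance.

**E.2 Matusita entropies.** For $F(s)=|s^{1/p}-1|^p$ (see [6]) and the quadratic cost on $\mathbb R^d$, the functional $\mathsf{ET}^b$ is a distance exactly when $0<b\le1/(p+1)$.

**E.3 A regular entropy with no metric power.** Let $F=U_{1/2}$ on $[0,1]$ and $F=U_1$ on $[1,\infty)$. This entropy is finite, strictly convex, superlinear, and $C^2$ on $(0,\infty)$. For $u>0$,
$$F^*(u)=e^u-1,\qquad \kappa+F^*(-u)=\frac4{2+u}.$$
Thus F.3 fails, and no power of $\mathsf{ET}$ is a distance, for any cost.
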